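# The Price of Complementarity in Γ-Duality Methods for Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marques Alves and Melo showed that asymptotic complementarity can replace the exact complementarity of Haugazeau-type methods as a source of strong convergence. We determine how much speed this relaxation buys. We consider firmly nonexpansive operators on an infinite dimensional Hilbert space, and methods that evaluate the operator only at their iterates and build their dual iterates from the resulting cuts. If complementarity may be violated by a relative amount $\delta$, the optimal number of iterations needed to reach relative residual $\varepsilon$ has order $1/(\varepsilon(\varepsilon+\delta))$, for all small $\varepsilon>0$ and $\delta\ge0$. For given $\varepsilon$ and $\delta$, one affine contraction yields the lower bound for every choice of multipliers and any amount of memory. In this model, exact complementarity therefore rules out acceleration, and no method with a uniform rate of asymptotic complementarity attains the optimal residual $O(1/k)$. For proximity operators, with the same cuts, the optimal order under exact complementarity is $\varepsilon^{-3/2}$, which is worse than that of the unmodified proximal point method.

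**Key words:** Γ-duality · asymptotic complementarity · Haugazeau's method · Halpern iteration · lower complexity bounds.

**Mathematics Subject Classification:** 47H09 · 49N15 · 65K10 · 90C60.

## 1 Introduction

Many problems in convex optimization and monotone operator theory amount to finding a fixed point of a firmly nonexpansive operator $T$ on a Hilbert space. The iteration $x^{k+1}=Tx^k$ converges weakly, but in infinite dimensions it need not converge in norm [1]. One remedy goes back to Haugazeau [2]. Each evaluation of $T$ gives a half space containing $C=\operatorname{Fix}(T)$, and the next iterate is the projection of the starting point $x^0$ onto an outer approximation of $C$ built from these half spaces. The method of Solodov and Svaiter [3], the weak-to-strong principle of Bauschke and Combettes [4], and the CQ and shrinking projection methods [5, 6] all follow this pattern.

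Marques Alves and Melo [7] studied such methods through Svaiter's Γ-duality [8]. In their Γ-Algorithm, $x^k$ minimizes $\frac12\|x-x^0\|^2+\xi^k(x)$, where $\xi^k$ is affine and nonpositive on $C$. Projecting onto an outer approximation corresponds to exact complementarity, $\xi^k(x^k)=0$. By [7, Theorem 4.1], the weaker condition $\xi^k(x^k)\to0$ already gives strong convergence, provided that the weak cluster points lie in $C$. An illustrative example [7, Example 4.1] shows that the weaker condition admits more sequences. It leaves open whether it admits faster methods, and how small the complementarity error of a fast method can be.

In this paper we answer both questions for methods that evaluate $T$ only at their iterates and derive $\xi^k$ from the half spaces obtained so far. Let $d=\operatorname{dist}(x^0,C)$, and require $|\xi^k(x^k)|\le\delta d^2$ for all $k$. In infinite dimensions, for $0<\varepsilon\le1/600$ and $0\le\delta\le1/200$, we prove that the best worst-case number of iterations needed to reach $\|x^k-Tx^k\|\le\varepsilon d$ is

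$$\Theta\left(\frac1{\varepsilon(\varepsilon+\delta)}\right),$$

with absolute constants. For $\delta=0$, no use of memory or reweighting improves on the order $\varepsilon^{-2}$ of Haugazeau's method. For fixed $\delta>0$, the order drops to $\varepsilon^{-1}$. In the same model we show that a complementarity error tending to zero uniformly in $T$ excludes a worst-case residual of order $1/k$. We also show that, for proximity operators and $\delta=0$, the optimal order is $\varepsilon^{-3/2}$.

Two lines of earlier work are close to ours. First, Halpern's iteration [9, 10] has residual $O(1/k)$ [11, 12], and Park and Ryu [13] proved a matching lower bound for deterministic methods. That bound gives only $\Omega(1/\varepsilon)$ in our setting. Second, Pang [14] proved lower bounds for Haugazeau's algorithm and for a model of projection methods with many constraints. They concern the objective value of the best approximation problem, and not the fixed point residual. To our knowledge, no lower bound in terms of the complementarity error was known.

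As in Nemirovsky's bounds for linear equations [15], we represent the iterates by polynomials, whose growth we limit by a Bernstein–Walsh inequality. The new step uses the signs of the dual multipliers. Near complementarity forces a method to shift its weight to newer cuts many times, and these shifts make the polynomials grow exponentially at a point just outside the spectrum.

Section 2 fixes the model. Section 3 contains the lower bound. Section 4 shows that it is attained and treats uniform asymptotic complementarity. Section 5 deals with proximity operators.

## 2 Preliminaries and Notations

Throughout, $\mathcal H$ is a real Hilbert space and

$$H(x,y)=\{z\in\mathcal H:\langle z-y,x-y\rangle\le0\}.$$

An operator $T:\mathcal H\to\mathcal H$ is firmly nonexpansive if $2T-I$ is nonexpansive. Let $\mathcal F$ be the class of such operators that have a fixed point. Let $\mathcal G\subset\mathcal F$ consist of the operators $I-\nabla f$, where $f$ is convex, has a minimizer, and has a $1$-Lipschitz gradient. These are exactly the proximity operators that have a fixed point; see [16].

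For $T\in\mathcal F$ we write

$$C=\operatorname{Fix}(T),\qquad x^*=P_C(x^0),\qquad d=\|x^0-x^*\|.$$

After a translation, **we assume that $x^0=0$.**

### 2.1 Basic Facts on Γ-Duality

Let Γ be the space of continuous affine functions on $\mathcal H$, and let $\Gamma(D)$ be the cone of those that are nonpositive on a set $D$. The dual of minimizing $\frac12\|x\|^2$ over $C$ is to maximize

$$\varphi(\xi)=\min_{x\in\mathcal H}\Big\{\tfrac12\|x\|^2+\xi(x)\Big\}=\xi(0)-\tfrac12\|\nabla\xi\|^2 \tag{1}$$

over $\Gamma(C)$. The minimum in (1) is attained at $x=-\nabla\xi$. The Γ-Algorithm of [7] chooses any $\xi^k\in\Gamma(C)$ and sets $x^k=-\nabla\xi^k$.

### 2.2 Γ-Algorithms Driven by an Operator

To count iterations we must say how $\xi^k$ is obtained. Given points $x^0,x^1,\dots$, put

$$g^j=x^j-Tx^j,\qquad \gamma^j(x)=\langle g^j,x-Tx^j\rangle,\qquad D_k=\{x:\gamma^j(x)\le0\ \text{ for all } j<k\}.$$

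The $\gamma^j$ are the cuts of [7, Proposition 4.2]. With $R=2T-I$,

$$4\gamma^j(x)=\|Rx^j-x\|^2-\|x^j-x\|^2, \tag{2}$$

so $C\subset D_k$.

**Definition 2.1.** A *run* for $T$ is a sequence $\{(x^k,\xi^k)\}$ with $\xi^0=0$, $\xi^k\in\Gamma(D_k)$ and $x^k=-\nabla\xi^k$. It is *$\delta$-complementary* if $|\xi^k(x^k)|\le\delta d^2$ for all $k$. A *method* is a rule that produces runs by computing $\xi^k$ from $Tx^0,\dots,Tx^{k-1}$.

For a class $\mathcal C$ of operators, $N_{\mathcal C}(\varepsilon,\delta)$ denotes the least $N$ with the following property: some method produces, for every $T\in\mathcal C$, a $\delta$-complementary run with $\min_{k\le N}\|g^k\|\le\varepsilon d$.

Since $D_k\ne\emptyset$, the affine Farkas lemma [17] shows that $\xi^k\in\Gamma(D_k)$ if and only if

$$\xi^k=\sum_{j<k}t_{kj}\gamma^j-c_k\qquad\text{for some } t_{kj}\ge0,\ c_k\ge0. \tag{3}$$

For the class $\mathcal F$, this form is forced by dual feasibility.

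**Proposition 2.1.** *Suppose that a deterministic realization of the Γ-Algorithm computes $\xi^k$ from $Tx^0,\dots,Tx^{k-1}$ alone, and is dual feasible for every $T\in\mathcal F$. Then $\xi^k\in\Gamma(D_k)$ for all $k$.*

*Proof.* Let $v\in D_k$. By (2), the map that sends $x^j$ to $Rx^j$ for $j<k$ and fixes $v$ is well defined and nonexpansive. The Kirszbraun–Valentine theorem [18] extends it to a nonexpansive map $R'$ on $\mathcal H$. The operator $T'=(I+R')/2$ lies in $\mathcal F$, fixes $v$, and agrees with $T$ at $x^0,\dots,x^{k-1}$. The algorithm returns the same $\xi^k$ for $T'$, so $\xi^k(v)\le0$. □

Exact complementarity is described by the sets

$$E_k=\{x:D_k\subset H(0,x)\}=\{x:\|x\|^2\le\langle x,v\rangle\ \text{ for all }v\in D_k\}.$$

**Lemma 2.1.** *The sets $E_k$ are convex, contain $0$, and increase with $k$. Moreover:*

a) *if $x\in E_k$, then $\|x\|^2+\|x-x^*\|^2\le d^2$;*

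b) *if $x^k\in E_k$ for all $k$, then $\xi^k(x)=\langle -x^k,x-x^k\rangle$ defines a $0$-complementary run;*

c) *if $z\in E_k$ and $z^+$ is the projection of $0$ onto $H(0,z)\cap H(x^k,Tx^k)$, then $z^+\in E_{k+1}$ and $\|z^+-z\|^2\le\|z^+\|^2-\|z\|^2$.*

*Proof.* Each $E_k$ is an intersection of balls containing $0$, and the sets $D_k$ decrease. Item a) follows by taking $v=x^*$, and b) is immediate. In c), the characterization of the projection gives

$$D_{k+1}\subset H(0,z)\cap H(x^k,Tx^k)\subset H(0,z^+).$$

The stated inequality is equivalent to $z^+\in H(0,z)$. □

**Remark 2.1.** If $x^k$ is the projection of $0$ onto any closed convex set containing $D_k$, then $x^k\in E_k$. Thus $0$-complementary runs include:

- Algorithm B of [7] with the cuts $\gamma^k$;
- the strongly convergent algorithm of [4], applied to $T$ or to its underrelaxations;
- the method of [3] with exact resolvents and a constant parameter;
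- the methods of [5, 6], applied to $R$ on $\mathcal H$.

**Remark 2.2.** Haugazeau's method takes $z=x^k$ and $x^{k+1}=z^+$ in Lemma 2.1 c). Then $\gamma^k(x^{k+1})\le0$ gives $\|g^k\|\le\|x^{k+1}-x^k\|$. Summing the inequality in c) yields the well-known bound

$$\min_{k\le N}\|g^k\|\le \frac d{\sqrt{N+1}}. \tag{4}$$

## 3 A Lower Bound in the Setting of Γ-Duality

Our main result uses only one side of the complementarity condition. The operator is chosen before the run, so the bound also holds for multipliers chosen at random or with full knowledge of $T$.

**Theorem 3.1.** *Let $\mathcal H$ be infinite dimensional, $0<r\le1/200$ and $0\le\delta\le1/200$. Put*

$$L_{\mathcal F}=\frac1{1350\,r\,(r+\delta)},\qquad L_{\mathcal G}=\frac1{400\,\sqrt r\,(r+\delta)}.$$

*For each $\mathcal C\in\{\mathcal F,\mathcal G\}$ there is an affine, $(1-r)$-Lipschitz operator $T\in\mathcal C$ with $d>0$ that has the following property. If $N<L_{\mathcal C}$ and a run for $T$ satisfies $\xi^k(x^k)\ge-\delta d^2$ for all $k\le N$, then*

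$$\|x^k-x^*\|>\frac d3\quad\text{and}\quad\|x^k-Tx^k\|>\frac{rd}3\qquad\text{for all }k\le N. \tag{5}$$

### 3.1 The Operators

We treat the two classes together. Put $\omega=r+\delta\le1/100$. For $\zeta\in\mathbb C\setminus\{0\}$ define

$$\psi(\zeta)=\begin{cases}\zeta^{-1}&\text{if }\mathcal C=\mathcal F,\\[2pt] \frac12(\zeta+\zeta^{-1})&\text{if }\mathcal C=\mathcal G,\end{cases}\qquad b(\zeta)=r+(1-r)\,\frac{1-\psi(\zeta)}2.$$

Let $\rho\in\,]0,1[$ solve $\psi(\rho)=1+26r/(1-r)$, so that $b(\rho)=-12r$. Since $\psi(\rho)\le1+27r$ and $\cosh t\ge1+t^2/2$, we have

$$\log\frac1\rho\le27r\quad\text{if }\mathcal C=\mathcal F,\qquad\qquad\log\frac1\rho\le8\sqrt r\quad\text{if }\mathcal C=\mathcal G. \tag{6}$$

Let $\mu$ be the probability measure on the unit circle with density $(1-\rho^2)/|\zeta-\rho|^2$ with respect to normalized arc length. Poisson's formula states that $\int h\,d\mu=h(\rho)$ for every polynomial $h$.

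Regard the complex space $L^2(\mu)$ as a real Hilbert space, with inner product $\operatorname{Re}\int u\bar v\,d\mu$. It is separable, so we may identify $\mathcal H$ with $\mathbb R\oplus L^2(\mu)\oplus\mathcal H'$, where $\mathcal H'$ may be trivial. Define

$$B(s,u,v)=(rs,\,bu,\,rv),\qquad x^*=(1,\sqrt\omega\,\mathbf 1,0),\qquad Tx=x-B(x-x^*),$$

where $\mathbf 1$ is the constant function.

On the unit circle $|\psi|\le1$, and

$$1-2b=-r+(1-r)\psi,\qquad 1-b=(1-r)\frac{1+\psi}2.$$

Hence $\|I-2B\|\le1$ and $\|I-B\|\le1-r$. So $T$ is a firmly nonexpansive contraction, its only fixed point is $x^*$, and $d^2=1+\omega\le2$. If $\mathcal C=\mathcal G$, then $b$ takes values in $[r,1]$ on the circle. In that case $B$ is self-adjoint and $T=I-\nabla f\in\mathcal G$, with $f(x)=\frac12\langle B(x-x^*),x-x^*\rangle$.

We need the following form of the classical Bernstein–Walsh inequality.

**Lemma 3.1.** *If $P$ is a polynomial of degree at most $k$, then $|P(-12r)|\le\rho^{-k}\,\|P\circ b\|_{L^2(\mu)}$.*

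*Proof.* Since $\zeta b(\zeta)$ is a polynomial, so is $h(\zeta)=\zeta^kP(b(\zeta))$. Therefore

$$\rho^k|P(-12r)|=|h(\rho)|\le\int|h|\,d\mu\le\|P\circ b\|_{L^2(\mu)}.\qquad\square$$

### 3.2 Analysis of a Run

Fix a run for $T$, with multipliers $t_{kj}$ as in (3), and put $e^k=x^*-x^k$. Then $g^j=-Be^j$ and $x^k=\sum_{j<k}t_{kj}Be^j$. By induction, $e^k=P_k(B)x^*$, where

$$P_k(\lambda)=1-\lambda\sum_{j<k}t_{kj}P_j(\lambda) \tag{7}$$

is a real polynomial of degree at most $k$. Set

$$p_k=P_k(r),\qquad s_k=1-p_k,\qquad q_k=P_k(-12r),\qquad n_k=\|P_k\circ b\|_{L^2(\mu)}.$$

Thus $s_k$ is the first coordinate of $x^k$. From (7),

$$s_k=r\sum_{j<k}t_{kj}p_j,\qquad q_k=1+12r\sum_{j<k}t_{kj}q_j. \tag{8}$$

Because the multipliers are nonnegative, $q_k\ge1$ for all $k$.

**Lemma 3.2.** *For every $k$,*

$$\xi^k(x^k)\le-r(1-r)\sum_{j<k}t_{kj}p_j^2+s_kp_k+\omega(n_k-n_k^2).$$

*Proof.* On the unit circle, $|1-2b|\le1$ gives $|b|^2\le\operatorname{Re}b$. Hence the $L^2(\mu)$ component contributes a nonpositive amount to

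$$\gamma^j(x^*)=\|Be^j\|^2-\langle Be^j,e^j\rangle,$$

and $\gamma^j(x^*)\le-r(1-r)p_j^2$. Since $\nabla\xi^k=-x^k$,

$$\xi^k(x^k)=\xi^k(x^*)+\langle x^k,e^k\rangle=\xi^k(x^*)+s_kp_k+\omega\Big(\operatorname{Re}\int P_k\circ b\,d\mu-n_k^2\Big).$$

The claim follows from (3) and the Cauchy–Schwarz inequality. □

The next proposition is the heart of the proof. It shows that $s_k$ can advance only if $q_k$ grows exponentially.

**Proposition 3.1.** *Suppose that $s_k>1/2$ for some $k$, and let $K$ be the first such index. Assume that $\xi^k(x^k)\ge-\delta d^2$ for every $k\le K$ with $s_k>1/4$. Then $K\ge L_{\mathcal C}$.*

*Proof.* For $j<K$ we have $p_j\ge1/2$. By (8), $s_k\ge0$ for $k\le K$, and hence $p_j\in[1/2,1]$ for $j<K$.

*Step 1: complementarity limits each advance.* Let $k\le K$ satisfy $s_k>1/4$, and put

$$w_j=\frac{r\,t_{kj}\,p_j}{s_k}\quad(j<k),\qquad \bar s_k=\sum_{j<k}w_js_j.$$

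By (8), the $w_j$ are nonnegative and sum to $1$. Thus $0\le\bar s_k\le1/2$, and

$$r(1-r)\sum_{j<k}t_{kj}p_j^2=s_k(1-r)(1-\bar s_k)\ge s_k(1-\bar s_k-r).$$

Lemma 3.2 and $d^2\le2$ now give

$$s_k(s_k-\bar s_k-r)+\omega(n_k^2-n_k)\le2\delta. \tag{9}$$

Since $n_k^2-n_k\ge-1/4$ and $s_k>1/4$, it follows that

$$s_k-\bar s_k\le r+8\delta+\omega\le9\omega. \tag{10}$$

*Step 2: $P_K$ is small on the spectrum.* The function $s\mapsto s(s-\frac12-r)$ increases on $[\frac12,\infty[$. Therefore $s_K(s_K-\bar s_K-r)\ge-r/2$. By (9), $n_K^2-n_K\le2$, that is,

$$n_K\le2. \tag{11}$$

*Step 3: $P_K$ is large at $-12r$.* We prove by induction that

$$q_k\ge\exp\Big(\frac{s_k-1/4}{9\omega}\Big)\qquad\text{for all }k\le K. \tag{12}$$

If $s_k\le1/4$, which includes $k=0$, this follows from $q_k\ge1$. Otherwise $rt_{kj}=w_js_k/p_j\ge w_j/4$. Using (8), the induction hypothesis, Jensen's inequality and (10), we obtain

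$$q_k\ge3\sum_{j<k}w_jq_j\ge3\exp\Big(\frac{\bar s_k-1/4}{9\omega}\Big)\ge3\exp\Big(\frac{s_k-1/4}{9\omega}-1\Big).$$

Since $\log 3>1$, this proves (12).

*Step 4: comparison.* By (12), Lemma 3.1 and (11),

$$\exp\Big(\frac1{36\omega}\Big)\le q_K\le2\rho^{-K}.$$

As $\omega\le1/100$,

$$K\log\frac1\rho\ge\frac1{36\omega}-\log2\ge\frac1{50\omega}.$$

The conclusion follows from (6). □

*Proof of Theorem 3.1.* By Proposition 3.1, $s_k\le1/2$ for all $k\le N$. Looking at first coordinates, we get $\|e^k\|\ge1/2$ and $\|g^k\|\ge r/2$. Since $d\le\sqrt2<3/2$, this gives (5). □

**Remark 3.1.** For these operators, the plain iteration $x^{k+1}=Tx^k$ reduces the error by a factor $3$ in $O(1/r)$ steps. For $\mathcal C=\mathcal F$ and $\delta=0$, every method in Remark 2.1 needs at least $1/(1350r^2)$ steps to do so. On this example, exact complementarity squares the dependence on the condition number $1/r$, even if all cuts are kept.

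## 4 Optimal Methods and Asymptotic Complementarity

We now show that the bound for $\mathcal F$ is attained. The method is Halpern's iteration, written as a Γ-Algorithm and slowed down according to $\delta$.

**Algorithm C:**

0) Let $\delta\in\,]0,1]$, $\theta=\delta/8$ and $\eta^0=0$. Set $k=0$.

1) Set $x^k=-\nabla\eta^k$ and $\xi^k=\eta^k-\max\{\eta^k(x^k),0\}$.

2) With $\alpha_k=1/(1+\theta(k+1))$, set $\eta^{k+1}=(1-\alpha_k)(\eta^k+2\gamma^k)$. Increase $k$ by one and return to **1**.

The estimate of the steps below follows the argument of Sabach and Shtern [11]. We add the estimate of the complementarity error.

**Proposition 4.1.** *For every $T\in\mathcal F$, Algorithm C generates a $\delta$-complementary run with*

$$\|x^k-Tx^k\|\le\frac{16\,d}{\delta(k+1)}\qquad\text{for all }k.$$

*Moreover, $x^k\to x^*$ and $\xi^k(x^k)\to0$.*

*Proof.* Each $\xi^k$ has the form (3), and $x^{k+1}=(1-\alpha_k)Rx^k$. By induction $\|x^k-x^*\|\le d$, so $\|x^k\|\le2d$ and $\|Rx^k\|\le2d$.

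We claim that

$$\|x^{k+1}-x^k\|\le4\theta d\,\alpha_k. \tag{13}$$

For $k=0$ this follows from $1-\alpha_0=\theta\alpha_0$. For $k\ge1$ we have $\alpha_{k-1}-\alpha_k=\theta\alpha_{k-1}\alpha_k$, and induction gives

$$\begin{aligned}\|x^{k+1}-x^k\|&\le(1-\alpha_k)\|x^k-x^{k-1}\|+2d(\alpha_{k-1}-\alpha_k)\\&\le4\theta d\,\alpha_{k-1}(1-\alpha_k/2)\le4\theta d\,\alpha_{k-1}(1-\theta\alpha_k)=4\theta d\,\alpha_k.\end{aligned}$$

Since $2g^k=(x^k-x^{k+1})-\alpha_kRx^k$, we get $\|g^k\|\le2d\alpha_k$. This implies the residual bound.

By (2), $\frac12\|x\|^2+\eta^k(x)+2\gamma^k(x)=\varphi(\eta^k)+\frac12\|x-Rx^k\|^2$. Evaluating at $x=0$ and using (1) yields

$$\varphi(\eta^{k+1})=(1-\alpha_k)\varphi(\eta^k)+\frac{\alpha_k}{2(1-\alpha_k)}\|x^{k+1}\|^2. \tag{14}$$

Put $\kappa_k=\eta^k(x^k)=\varphi(\eta^k)-\frac12\|x^k\|^2$. From (14) and (13),

$$\kappa_{k+1}\ge(1-\alpha_k)\Big(\kappa_k+\tfrac12\|x^k\|^2-\tfrac12\|x^{k+1}\|^2\Big)\ge(1-\alpha_k)\kappa_k-\alpha_k\,\delta d^2.$$

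As $\kappa_0=0$, we get $\kappa_k\ge-\delta d^2$ for all $k$. Hence $\xi^k(x^k)=\min\{\kappa_k,0\}\in[-\delta d^2,0]$.

Wittmann's theorem [10] states that Halpern's iterates converge strongly to $P_C(x^0)$ when $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum|\alpha_{k+1}-\alpha_k|<\infty$. These conditions hold here, so $x^k\to x^*$. The averaging recursion (14) then gives $\varphi(\eta^k)\to d^2/2$, and therefore $\kappa_k\to0$. □

**Theorem 4.1.** (Price of complementarity) *Let $\mathcal H$ be infinite dimensional, $0<\varepsilon\le1/600$ and $0\le\delta\le1/200$. Then*

$$\frac1{12150\,\varepsilon(\varepsilon+\delta)}\le N_{\mathcal F}(\varepsilon,\delta)\le\frac{17}{\varepsilon(\varepsilon+\delta)}.$$

*Proof.* The lower bound is Theorem 3.1 with $r=3\varepsilon$. For $\delta=0$ the upper bound follows from (4). For $\delta>0$, (4) and Proposition 4.1 give

$$N_{\mathcal F}(\varepsilon,\delta)\le\min\Big\{\frac1{\varepsilon^2},\frac{16}{\varepsilon\delta}\Big\}\le\frac{17}{\varepsilon^2+\varepsilon\delta}.\qquad\square$$

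For fixed $\delta$, Algorithm C has residual $O(1/k)$ uniformly in $T$, and it is asymptotically complementary for each $T$. No method has both properties uniformly.

**Theorem 4.2.** *Let $\mathcal H$ be infinite dimensional. Suppose that a method satisfies $\xi^k(x^k)\ge-\delta_kd^2$ for all $T\in\mathcal F$ and all $k$, where $\{\delta_k\}\subset[0,\infty[$ is independent of $T$ and tends to $0$. Let*

$$\varepsilon_N=\sup_{T\in\mathcal F,\ d>0}\ \min_{k\le N}\frac{\|x^k-Tx^k\|}d.$$

*Then $N\varepsilon_N\to\infty$.*

*Proof.* Fix $\delta\in\,]0,1/200]$. Choose $k_0$ such that $\delta_k\le\delta$ for $k\ge k_0$, and put $M=\sup_k\delta_k$. Let $N$ be so large that

$$r=\frac1{2700\,\delta(N+1)}\le\delta.$$

Apply the method to the operator of Section 3.1 with these $r,\delta$ and $\mathcal C=\mathcal F$. Note that $N<L_{\mathcal F}$.

We first show that $s_k\le1/4$ for all $k<k_0$ once $N$ is large. Lemma 3.2 gives $\omega(n_k^2-n_k)\le2M+1/4$. Since $\omega\ge\delta$, we have $n_k\le M'$ for a constant $M'$ independent of $N$. Write

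$$P_k\Big(r+(1-r)\frac{1-v}2\Big)=\sum_{i=0}^k\pi_iv^i.$$

The density of $\mu$ is at least $(1-\rho)/(1+\rho)=13r/(1+12r)\ge r$. By Parseval's identity, $|\pi_i|\le M'/\sqrt r$. The argument of $P_k$ equals $r$ at $v=1$, and equals $0$ at $v=1+2r/(1-r)\le1+3r$. Hence, for $k<k_0$,

$$s_k=P_k(0)-P_k(r)\le\frac{M'}{\sqrt r}\sum_{i<k_0}\big((1+3r)^i-1\big)=O(\sqrt r).$$

This is at most $1/4$ for large $N$.

For such $N$, every index $k$ with $s_k>1/4$ satisfies $\xi^k(x^k)\ge-\delta d^2$. Proposition 3.1 gives $s_k\le1/2$ for all $k\le N$, and so $\varepsilon_N\ge r/3$. Therefore

$$\liminf_{N\to\infty} N\varepsilon_N\ge\frac1{8100\,\delta}.$$

Letting $\delta\to0$ finishes the proof. □

## 5 Proximal Type Methods under Exact Complementarity

For $T\in\mathcal G$, the plain iteration is the proximal point method, whose residual is $O(d/k)$ [19]. By Theorem 3.1, exactly complementary runs cannot guarantee an order better than $dk^{-2/3}$. We now attain this order.

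The method keeps Haugazeau's projection step but evaluates $T$ at averages of the projections. The averaging is borrowed from accelerated bundle-level methods [20, 21]. Unlike those methods, it uses no function values or levels.

**Algorithm D:**

0) Let $N\ge1$, $\nu=N^{-1/3}$ and $y^0=z^0=0$. Set $k=0$.

1) With $\tau_k=(4+\nu k)^{-1/2}$, set $x^k=(1-\tau_k)y^k+\tau_kz^k$ and $\xi^k(x)=\langle-x^k,x-x^k\rangle$.

2) Let $z^{k+1}$ be the projection of $0$ onto $H(0,z^k)\cap H(x^k,Tx^k)$, and set $y^{k+1}=(1-\tau_k)y^k+\tau_kz^{k+1}$. Increase $k$ by one and return to **1**.

**Proposition 5.1.** *For every $T\in\mathcal G$, Algorithm D generates a $0$-complementary run with*

$$\min_{k<N}\|x^k-Tx^k\|\le6\,d\,N^{-2/3}.$$

*Proof.* By Lemma 2.1 and induction, $z^k$, $y^k$ and $x^k$ lie in $E_k$. So the run is $0$-complementary and $\|y^k-x^*\|\le d$. The same lemma shows that the vectors $u^k=z^{k+1}-z^k$ satisfy $\sum_k\|u^k\|^2\le d^2$.

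Write $T=I-\nabla f$, so that $g^k=\nabla f(x^k)$. Put $h_k=f(y^k)-f(x^*)\ge0$, and note that $h_0\le d^2/2$. Since $y^{k+1}-x^k=\tau_ku^k$, the descent lemma and convexity give, for every $v\in\mathcal H$,

$$f(y^{k+1})-f(v)\le\langle g^k,y^{k+1}-v\rangle+\tfrac12\tau_k^2\|u^k\|^2. \tag{15}$$

We have $z^{k+1}-x^k=(1-\tau_k)(z^{k+1}-y^k)+\tau_ku^k$. Thus $\gamma^k(z^{k+1})\le0$ implies

$$(1-\tau_k)\langle g^k,z^{k+1}-y^k\rangle\le-\|g^k\|^2-\tau_k\langle g^k,u^k\rangle\le-\tfrac12\|g^k\|^2+\tfrac12\tau_k^2\|u^k\|^2.$$

Take $v=y^k$ in (15). Using $y^{k+1}-y^k=\tau_k(z^{k+1}-y^k)$ and $\tau_k\le\tau_k/(1-\tau_k)\le1$, we obtain

$$h_{k+1}\le h_k-\tfrac12\tau_k\|g^k\|^2+\tau_k^2\|u^k\|^2. \tag{16}$$

Now take $v=x^*$ in (15). Since $\nu\le1$ and $\tau_k\le1/2$,

$$\nu h_{k+1}\le\nu d\|g^k\|+\tfrac18\|u^k\|^2\le\frac{\|g^k\|^2}{4\tau_k}+\tau_k\nu^2d^2+\tfrac18\|u^k\|^2. \tag{17}$$

Divide (16) by $\tau_k^2$ and add (17). As $\tau_{k+1}^{-2}=\tau_k^{-2}+\nu$, this gives

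$$\frac{h_{k+1}}{\tau_{k+1}^2}\le\frac{h_k}{\tau_k^2}-\frac{\|g^k\|^2}{4\tau_k}+\tfrac98\|u^k\|^2+\tau_k\nu^2d^2. \tag{18}$$

From $\tau_k^{-2}\ge\nu(k+1)$ we get

$$\nu^2\sum_{k<N}\tau_k\le2,\qquad\sum_{k<N}\frac1{\tau_k}\ge\tfrac23N^{4/3}.$$

Summing (18) over $k<N$ therefore yields

$$\tfrac16N^{4/3}\min_{k<N}\|g^k\|^2\le\big(2+\tfrac98+2\big)d^2\le6d^2.\qquad\square$$

**Theorem 5.1.** *Let $\mathcal H$ be infinite dimensional, $0<\varepsilon\le1/600$ and $0\le\delta\le1/200$. Then*

$$\frac1{2100\,\sqrt\varepsilon\,(\varepsilon+\delta)}\le N_{\mathcal G}(\varepsilon,\delta)\le\frac{15}{\varepsilon^{3/2}}.$$

*In particular, $N_{\mathcal G}(\varepsilon,\delta)=\Theta(\varepsilon^{-3/2})$ for $0\le\delta\le\varepsilon$.*

*Proof.* Apply Theorem 3.1 with $r=3\varepsilon$, and Proposition 5.1 with $N=\lceil(6/\varepsilon)^{3/2}\rceil$. □

**Remark 5.1.** Theorem 5.1 concerns the cuts $\gamma^k$, which are the ones used by the methods in Remark 2.1. Proposition 2.1 does not cover algorithms designed for $\mathcal G$ alone. Such an algorithm can derive further cuts, for instance from function values, and we claim no lower bound for it.

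## 6 Concluding Remarks

The step from exact to asymptotic complementarity taken in [7] changes what can be achieved. For firmly nonexpansive operators in infinite dimensions, evaluated only at the iterates, it lowers the optimal iteration count from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. Theorem 4.1 gives the whole transition between these orders. Theorem 4.2 shows that, in this model, asymptotic complementarity cannot be made uniform over operators without losing the optimal rate.

The lower bounds do not cover methods that also evaluate $T$ at auxiliary points on which no complementarity condition is imposed. For proximity operators, we have not determined whether the lower bound of Theorem 5.1 remains sharp when $\delta$ is much larger than $\varepsilon$.
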